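# Testing cross-sectional independence in separable panel models with unstructured serial correlation and non-Gaussian errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the error model $\mathbf E=\mathbf U^{1/2}\mathbf Z\mathbf\Sigma^{1/2}$ for an $N\times T$ panel, many small serial correlations can imitate many small cross-sectional correlations. We show that non-Gaussianity removes this obstacle. Suppose that $N$ and $T$ grow proportionally, that the roots are principal, and that the eigenvalues of $\mathbf U$ and $\mathbf\Sigma$ are bounded away from zero and infinity. Let $\mathbf Z$ have iid entries from a fixed, unknown, symmetric sub-Gaussian law. If this law is not Gaussian, cross-sectional independence can be tested consistently as soon as the sum of the squared cross-sectional correlations diverges. Neither sparsity nor stationarity of $\mathbf\Sigma$ is needed, and the unit variances may be unknown. For laws with a Gaussian convolution component, this condition cannot be improved even when $\mathbf\Sigma$ is known. If the law is Gaussian, no test has worst-case power asymptotically above its size, even when that sum is of order $N$. The test rests on an identity among four contractions of cumulant tensors that holds for every $\mathbf\Sigma$.

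## 1 Introduction

This paper studies tests of cross-sectional independence for $N$ units observed over $T$ periods, with errors that are also correlated over time. The question is how much must be known about the serial correlation before weak dependence between units can be detected.

Without serial correlation the problem is well understood. Breusch and Pagan (1980) sum the squared sample correlations, Pesaran (2004) sums the correlations themselves, and Feng et al. (2022) combine a sum with a maximum. For Gaussian data, Cai and Ma (2013) show that a covariance matrix can be distinguished from the identity once the squared Frobenius distance between them exceeds the order $N/T$. When $N\asymp T$, the benchmark is therefore that the sum $r$ of the squared correlations should diverge.

Under serial correlation, Baltagi, Kao and Peng (2016) adjust the sum of correlations. Chen and Liu (2018) give a max based test for Gaussian data with sparse covariance matrices. Wang, Liu, Feng and Ma (2023) extend it to panel regressions with sub-Gaussian errors $\mathbf U^{1/2}\mathbf Z\mathbf\Sigma^{1/2}$, and combine it with the sum based test. The power results for these tests need either a large signed sum of correlations or one correlation of order $(\log N/T)^{1/2}$. Hounyo, Kao and Kim (2026) reach the benchmark $r\to\infty$ for Gaussian, stationary, short-memory errors. Their theory treats the spectral moments of $\mathbf\Sigma$ as known.

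The obstacle to removing such assumptions is what Efron (2009) calls leakage: correlation between the columns of a data matrix shows up as correlation between its rows. Hoff (2016) proves that in the matrix normal model with $N\le T$, every test invariant under linear transformations of the columns is trivial.

Wang et al. (2023) regard non-Gaussianity as a difficulty in their proofs, and assume sparsity in order to estimate the effect of $\mathbf\Sigma$. We ask whether non-Gaussianity makes sparsity unnecessary. We keep their proportional growth, bounded spectra and symmetric sub-Gaussian innovations, and restrict attention to regressors that are common to all units. There are three contributions.

1. For every non-Gaussian innovation law, we construct a test that attains the benchmark $r\to\infty$ uniformly over $\mathbf\Sigma$ and over the unit variances. The law need not be known.
2. For equal variances and no regressors, we give a Student calibration of asymptotic level $\alpha$.
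3. We show that $r\to\infty$ is necessary for laws with a Gaussian component. For the Gaussian law itself, even $r\ge cN$ is not sufficient when $c>0$ is small.

Section 2 presents the tests and the theorems, and Section 3 concludes. All proofs are in the Supplementary Material.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\mathbf A^{1/2}$ for the principal square root and $\mathbf A^{\circ b}$ for the entrywise $b$th power. Joint cumulants are denoted by $\operatorname{cum}$, and $x^{[b]}$ means that the argument $x$ is repeated $b$ times. Constants $C$ do not depend on $N$ or $T$.

## 2 The proposed tests

### 2.1 Problem description

Consider
$$y_{it}=x_t'\beta_i+\epsilon_{it},\qquad 1\le i\le N,\quad 1\le t\le T,$$
where the $x_t\in\mathbb R^p$ are nonrandom and $p\ge0$ is fixed. This covers unit effects, trends and observed factors. Let $\mathbf E=(\epsilon_{it})$.

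**Assumption 1.** $\mathbf E=\mathbf U^{1/2}\mathbf Z\mathbf B'$, where $\mathbf U$ is $N\times N$ and $\mathbf B$ is $T\times T$. The entries of $\mathbf Z$ are iid from a fixed symmetric sub-Gaussian law $F$ with variance one.

**Assumption 2.** $N/T\to\gamma\in(0,\infty)$. The eigenvalues of $\mathbf U$ and $\mathbf\Sigma=\mathbf B\mathbf B'=(\sigma_{st})$ lie in $[1/C_0,C_0]$ for a constant $C_0>1$.

**Assumption 3.** Either $\mathbf B=\mathbf\Sigma^{1/2}$, or $\mathbf B$ is a Toeplitz matrix with $|B_{11}|\ge1/C_0$.

The first case of Assumption 3 is the error model of Wang et al. (2023), without their sparsity condition 3(ii) and their unit diagonal condition 3(iii). The second case includes causal invertible ARMA recursions started at zero, such as those in their simulations. The user need not know which case holds.

Put
$$\rho_{ij}=\frac{U_{ij}}{\sqrt{U_{ii}U_{jj}}},\qquad r=\sum_{i\ne j}\rho_{ij}^2 .$$
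The hypothesis of cross-sectional independence is $H_0:r=0$. Assumption 2 implies $r\le CN$. Limits are taken along arbitrary sequences $(\mathbf U,\mathbf B)$ satisfying the assumptions, so the results on size and power are uniform in these matrices.

### 2.2 Related works

Suppose that $U_{ii}=1$ for all $i$. The natural statistic for a large $r$ has mean
$$\mathbb E\,\frac1{N(N-1)}\sum_{i\ne j}\Big(\sum_t\epsilon_{it}\epsilon_{jt}\Big)^2=\|\mathbf\Sigma\|_{\mathrm F}^2+\frac{\operatorname{tr}^2(\mathbf\Sigma)}{N(N-1)}\,r+O(1).$$
The first term has order $T$. To reach the benchmark, it must be known up to an error $O(1)$. Under $H_0$, however, its natural unbiased estimator is the statistic itself. Chen and Liu (2018) and Wang et al. (2023) estimate $\|\mathbf\Sigma\|_{\mathrm F}^2$ by thresholding a sparse $\mathbf\Sigma$, while the feasible tests of Hounyo et al. (2026) use stationarity.

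The use of higher cumulants to resolve what second moments cannot is the basis of independent component analysis (Comon, 1994). There the mixing matrix is estimated. Here there is one data matrix, with about as many entries as there are unknown parameters, and we estimate neither mixing matrix.

### 2.3 A cumulant identity

Let $\kappa_q$ be the $q$th cumulant of $F$. If $F$ is not Gaussian, let $k$ be the smallest odd integer with $k\ge3$ and $\kappa_{k+1}\ne0$. Thus $k=3$ whenever the excess kurtosis is nonzero. Define
$$\mathbf m_1=\begin{pmatrix}k&k\\1&1\end{pmatrix},\quad \mathbf m_2=\mathbf m_1',\quad \mathbf m_3=\begin{pmatrix}k-1&k-1&2\\1&1&0\\1&1&k-1\end{pmatrix},\quad \mathbf m_4=\mathbf m_3'.$$
For a symmetric random vector $x\in\mathbb R^T$ and the $d\times d$ matrix $\mathbf m_j=(m_{\mu\tau})$, set
$$\Psi_j=\sum_{t_1,\dots,t_d=1}^T\ \prod_{\mu=1}^d\operatorname{cum}\big(x_{t_1}^{[m_{\mu1}]},\dots,x_{t_d}^{[m_{\mu d}]}\big).$$
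Suppose that $x=\mathbf Bz$, where the entries of $z$ are iid from $F$. Then
$$\Psi_1=\kappa_{2k}h_1,\quad \Psi_2=\kappa_{k+1}^2h_2,\quad \Psi_3=\kappa_{2k}\kappa_{k+1}h_3,\quad \Psi_4=\kappa_{k+1}^3h_4,\tag{2.1}$$
where
$$h_j=\sum_{t_1,\dots,t_d}\ \sum_{u_1,\dots,u_d}\ \prod_{\mu,\tau}B_{t_\tau u_\mu}^{m_{\mu\tau}} .$$
Transposing $\mathbf m_j$ has the same effect on this sum as transposing $\mathbf B$. Under Assumption 3, $\mathbf B'$ equals $\mathbf B$ up to a reversal of the indices. Hence $h_1=h_2$ and $h_3=h_4$, which gives
$$\Psi_1\Psi_4=\Psi_2\Psi_3.\tag{2.2}$$
This identity involves neither $\mathbf\Sigma$ nor the values of the cumulants of $F$.

### 2.4 Cumulant based test

We estimate $\Psi_j$ by a U-statistic $S_j$. Expand each cumulant as
$$\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{V\in\pi}\mathbb E\prod_{t\in V}x_t,$$
where $\pi$ runs over the partitions of its arguments into sets of even size. In each resulting product, replace every expectation by the same monomial evaluated at one unit. Use distinct units for distinct expectations, and average over all such choices. By inclusion–exclusion, this takes $O(NT^3)$ operations for fixed $k$.

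Let $\hat\epsilon_i$ be the vector of least squares residuals of unit $i$, and let $v_i=\sqrt T\hat\epsilon_i/\|\hat\epsilon_i\|$. Compute $S_1,\dots,S_4$ from $v_1,\dots,v_N$, and define
$$D_N=S_1-S_2S_3/S_4,$$
with $D_N=0$ if $S_4=0$. By (2.2), the terms of order $T$ cancel. The matrices $\mathbf m_j$ are chosen so that many small cross-sectional correlations raise $S_1$ by an amount of order $r$, but change the other three statistics by much less. Lemma S.5 makes this precise.

Strong dependence between individual pairs is handled by a max based statistic,
$$M_N=\max_{i\ne j}\Big|\frac1T\sum_tv_{it}v_{jt}\Big|+\max_{i\ne j}W_{ij}-\min_{i\ne j}W_{ij},\qquad W_{ij}=\frac1T\sum_tv_{it}^{k-1}v_{jt}^2 .$$
Finally, let $\hat k$ be the smallest odd $j\ge3$ for which
$$\bigg|\frac1T\sum_t\Big\{\frac1N\sum_iv_{it}^{j+1}-j!!\Big(\frac1N\sum_iv_{it}^2\Big)^{(j+1)/2}\Big\}\bigg|>N^{-1/4},\tag{2.3}$$
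with $\hat k=3$ if there is none.

**Theorem 2.1.** *Suppose that Assumptions 1–3 hold and $F$ is not Gaussian. Under $H_0$, $D_N=O_{\mathbb P}(1)$. Let $\lambda_N\to\infty$, and reject $H_0$ when*
$$D_N>\lambda_N\quad\text{or}\quad M_N>N^{-1/4}.$$
*The size of this test tends to zero, and its power tends to one whenever $r/\lambda_N\to\infty$. The same holds with $\hat k$ in place of $k$.*

The sequence $\lambda_N$ may diverge arbitrarily slowly. Thus correlations only slightly larger than $1/N$, with arbitrary signs, can be detected under unstructured serial correlation.

For equal variances, the diverging threshold can be replaced by a group $t$-test in the manner of Ibragimov and Müller (2010). Fix $J\ge2$ and draw $J$ disjoint groups of $\lfloor N/J\rfloor$ units at random. Let $D^{(1)},\dots,D^{(J)}$ be the statistic $D_N$ computed within each group from the unnormalized rows of $\mathbf E$. Write $\bar D$ and $s_D$ for their sample mean and standard deviation, and $t_\alpha$ for the upper $\alpha$-quantile of Student's law with $J-1$ degrees of freedom.

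**Theorem 2.2.** *In addition to the assumptions of Theorem 2.1, suppose that $p=0$ and all $U_{ii}=1$. Fix $\alpha\in(0,1)$ and $\varepsilon_0>0$, and reject $H_0$ when*
$$\bar D>t_\alpha s_D/\sqrt J+\varepsilon_0\quad\text{or}\quad M_N>N^{-1/4}.$$
*The limit superior of the size is at most $\alpha$, and the power tends to one whenever $r\to\infty$. The same holds with $\hat k$ in place of $k$.*

The constant $\varepsilon_0$ only guards against a degenerate null limit.

### 2.5 Lower bounds

We say that $F$ has a Gaussian component if it is the law of $\omega+\sigma\zeta$, where $\sigma>0$ and $\zeta$ is standard normal and independent of $\omega$.

**Theorem 2.3.** *Under Assumptions 1–3, let $p=0$ and $\mathbf B=\mathbf I_T$, and let $F$ be known and have a Gaussian component. Fix $r_0>0$. If the rejection probability of a sequence of tests tends to zero at $\mathbf U=\mathbf I_N$, then its infimum over the matrices $\mathbf U$ with unit diagonal and $r\ge r_0$ also tends to zero.*

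So for non-Gaussian laws of this kind, ignorance of $\mathbf\Sigma$ does not change the detection boundary. The Gaussian law behaves differently.

**Theorem 2.4.** *Under Assumptions 1–3, let $p=0$ and let $F$ be Gaussian. There is a constant $c_0=c_0(C_0,\gamma)>0$ such that every sequence of tests $\psi_N$ satisfies*
$$\inf_{r\ge c_0N,\ \mathbf\Sigma=\mathbf I_T}\mathbb E\psi_N\le\sup_{\mathbf U=\mathbf I_N}\mathbb E\psi_N+o(1).$$
*If the infimum is restricted to matrices $\mathbf U$ with unit diagonal, the same holds with $c_0N$ replaced by any sequence $s_N=o(\sqrt N)$.*

Theorem 2.4 is a quantitative form of Efron's leakage. Together with Theorem 2.1, applied with $\lambda_N=\sqrt{s_N}$, it gives a characterization.

**Corollary 2.1.** *Fix a law $F$ as in Assumption 1, let $p=0$, and let $(\mathbf U,\mathbf B)$ range over Assumptions 2–3. Then $H_0$ can be tested against $r\ge s_N$ with both worst-case error probabilities tending to zero, for every sequence $s_N\to\infty$, if and only if $F$ is not Gaussian.*

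## 3 Conclusion

Under Assumptions 1–3, any non-Gaussian innovation law allows cross-sectional dependence to be detected once $r\to\infty$. For the Gaussian law, dependence of the largest possible order, $r\asymp N$, can be invisible.

These results concern detection rates. We report no simulations, and statistics built from sixth or higher cumulants may need large panels. The law $F$ is fixed, and no uniformity is claimed as it approaches the Gaussian law. Unit-specific regressors and matrices $\mathbf B$ outside Assumption 3 are not covered.

# Supplementary Material

Section S.1 states the lemmas and proves the theorems. Section S.2 proves the lemmas.

**Notations.** Except in the proofs of Theorems 2.3 and 2.4, we normalize the model as follows. Put $\mathbf A=\operatorname{diag}(\mathbf U)^{-1/2}\mathbf U^{1/2}$. Its rows are unit vectors, $\mathbf A\mathbf A'=(\rho_{ij})$, $\|\mathbf A\|\le C$ and $A_{ii}\ge1/C$. Replace $\mathbf B$ by $\mathbf P\mathbf B$, where $\mathbf P$ is the residual projection, and rescale it so that $\operatorname{tr}(\mathbf\Sigma)=T$. The scale factor is bounded above and below. With $(\epsilon_{it})$ redefined as $\mathbf A\mathbf Z\mathbf B'$,
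$$v_{it}=\epsilon_{it}(1+\eta_i)^{-1/2},\qquad \eta_i=\frac1T\sum_t(\epsilon_{it}^2-\sigma_{tt}),$$
and
$$\operatorname{cum}(\epsilon_{i_1t_1},\dots,\epsilon_{i_qt_q})=\kappa_q\Big(\sum_aA_{i_1a}\cdots A_{i_qa}\Big)\Big(\sum_uB_{t_1u}\cdots B_{t_qu}\Big).\tag{S.1}$$
For $q\ge2$, the first sum has modulus at most one. Write
$$\delta=\max_{i\ne j}\big(|\rho_{ij}|\vee|A_{ij}|\big),\qquad \beta=\frac1T\sum_{t,u}B_{tu}^{k+1},\qquad \Gamma_{ij}=\sum_aA_{ia}^kA_{ja}.$$

## S.1 Proofs of the theorems

**Lemma S.1** (Mingo and Speicher, 2012). *Take a connected directed multigraph with at most two vertices of odd degree, and attach an $n\times n$ matrix to each edge. Sum the product of the corresponding entries over all labellings of the vertices by $1,\dots,n$. The modulus of this sum is at most $n$ times the product of the operator norms.*

This is a special case of their Theorem 6. Indeed, every cutting edge must separate the two odd vertices, so the two-edge-connected components form a path.

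In Lemmas S.2–S.6, Assumptions 1–3 hold and $F$ is not Gaussian.

**Lemma S.2.** *We have $h_j=O(T)$, $\beta\ge1/C$ and $h_4\ge T/C$ for large $T$. The differences $h_1-h_2$ and $h_3-h_4$ are $O(1)$, and they vanish if $p=0$.*

For the next lemma, fix an integer $Q$, large enough to bound all exponents that occur below. Let $g_{ij}$ be the maximum of $|\sum_aA_{ia}^bA_{ja}^{b'}|$ over $1\le b,b'\le Q$, and let $\tilde g_{ij}$ be the maximum over $2\le b,b'\le Q$.

**Lemma S.3.**

*(a) We have $\max_i\sum_jg_{ij}^2\le C$, $\sum_{i\ne j}g_{ij}^2\le Cr$, $\max_{i\ne j}g_{ij}\le2\delta$, and*
$$\sum_{i\ne j}(g_{ij}^3+g_{ij}\tilde g_{ij})\le C\delta r.$$

*(b) Let $X_{ijl}$ be $g_{ij}g_{il}$ or $\sum_aA_{ia}^bA_{ja}^{b'}A_{la}^{b''}$, with exponents between $1$ and $Q$. Then the sum of $X_{ijl}^2$ over distinct $i,j,l$ is at most $Cr$.*

*(c) If $\delta\to0$, then $\sum_{i\ne j}\Gamma_{ij}^2\asymp r$.*

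**Lemma S.4.** *For every $\varepsilon>0$, $\max_i|\eta_i|=O_{\mathbb P}(N^{-1/2+\varepsilon})$ and $\max_{i,t}|\epsilon_{it}|=O_{\mathbb P}(N^\varepsilon)$. Moreover $\mathbb P(\hat k=k)\to1$. The probability that $M_N>N^{-1/4}$ tends to zero under $H_0$, and to one if $\liminf\delta>0$.*

**Lemma S.5.** *Let $\mathcal I$ be a nonrandom set of $n\ge N/C$ units. Compute $S_1,\dots,S_4$ from the vectors $v_i$, $i\in\mathcal I$, or from the vectors $\epsilon_i$, $i\in\mathcal I$. Put*
$$\theta_q=\frac{\kappa_q}n\sum_{i\in\mathcal I}\sum_aA_{ia}^q,\qquad \Delta_{\mathcal I}=\frac{(\kappa_{k+1}T\beta)^2}{n(n-1)}\sum_{i,j\in\mathcal I,\ i\ne j}\Gamma_{ij}^2 .$$
*Then, up to errors $O_{\mathbb P}(1+\delta r)$,*
$$S_1=\theta_{2k}h_1+\Delta_{\mathcal I},\quad S_2=\theta_{k+1}^2h_2,\quad S_3=\theta_{2k}\theta_{k+1}h_3,\quad S_4=\theta_{k+1}^3h_4 .$$
*For the vectors $\epsilon_i$, the errors are $O(1+\delta r)$ in $L^2$.*

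**Lemma S.6.** *In Lemma S.5, let $\mathbf A=\mathbf I_N$ and use the vectors $\epsilon_i$. Then every joint cumulant of $S_1,\dots,S_4$ of order at least three is $O(1/N)$.*

### S.1.1 Proof of Theorem 2.1

By Lemma S.4 we may take $k$ as known. Suppose first that $\delta\to0$. The errors in Lemma S.5 are then $o_{\mathbb P}(T)$, because $r\le CN$. Since $|\theta_{k+1}|\ge1/C$, Lemma S.2 gives
$$S_3/S_4=\theta_{2k}/\theta_{k+1}^2+O_{\mathbb P}\{(1+\delta r)/T\}.$$
It follows that
$$S_1-S_2S_3/S_4=\Delta_{\mathcal I}+O_{\mathbb P}(1+\delta r).\tag{S.2}$$
Let $\Delta$ be the value of $\Delta_{\mathcal I}$ for the set of all units. Lemmas S.2 and S.3(c) give $\Delta\asymp r$.

Under $H_0$ we have $\delta=r=0$, so $D_N=O_{\mathbb P}(1)$. With Lemma S.4, this proves the claim about size.

Now let $r/\lambda_N\to\infty$. Every subsequence has a further subsequence on which either $\delta\to0$ or $\liminf\delta>0$. In the first case, (S.2) gives $\mathbb P(D_N>\lambda_N)\to1$. In the second, Lemma S.4 gives $\mathbb P(M_N>N^{-1/4})\to1$. $\square$

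### S.1.2 Proof of Theorem 2.2

Rescaling $\mathbf B$ multiplies all the $D^{(g)}$ by a common factor bounded above and below, which does not affect the argument. Under $H_0$, put $\vartheta=\kappa_{2k}/\kappa_{k+1}^2$ and write, within each group,
$$D^{(g)}=(S_1-\vartheta S_2)-\frac{S_2}{S_4}(S_3-\vartheta S_4).$$
Both brackets have mean zero by (2.1) and Lemma S.2. Their variances are bounded by Lemma S.5, and their higher joint cumulants tend to zero by Lemma S.6. The ratio $S_2/S_4$ differs from a bounded nonrandom sequence by $o_{\mathbb P}(1)$.

Hence every subsequence has a further subsequence on which the $D^{(g)}$ converge in law to iid centred normal variables. If their variance is positive, the limiting rejection probability is at most $\alpha$. If it is zero, that probability is zero because $\varepsilon_0>0$. By Lemma S.4, the statistic $M_N$ adds $o(1)$ to the size.

For the power, we may again assume $\delta\to0$. For a random group $\mathcal I$ we have $\mathbb E\Delta_{\mathcal I}=\Delta$. The events that two disjoint pairs belong to $\mathcal I$ are negatively correlated, so Lemma S.3(a) gives
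$$\operatorname{var}(\Delta_{\mathcal I})\le C\sum_i\Big(\sum_{j\ne i}g_{ij}^2\Big)^2\le Cr .$$
By (S.2), $D^{(g)}/\Delta\to1$ in probability for each $g$. Thus $\bar D/\Delta\to1$ and $s_D/\Delta\to0$ in probability, while $\Delta\to\infty$. $\square$

### S.1.3 Proof of Theorem 2.3

Let $n=\lfloor N/2\rfloor$ and $\rho^2=r_0/(2n)$. Match units $1,\dots,n$ with units $n+1,\dots,2n$ by a uniform random permutation. Give each matched pair the correlation matrix $\mathbf U_\rho$ with off-diagonal entry $\rho$. Then $r=r_0$.

Write each innovation as $\omega+\sigma\zeta$ and reveal all the $\omega$'s, which can only help the statistician. They are symmetric and sub-Gaussian. For one pair at one time, put $\xi=(\epsilon-\omega)/\sigma\in\mathbb R^2$. Given $\omega$, the vector $\xi$ is normal with mean $(\mathbf U_\rho^{1/2}-\mathbf I_2)\omega/\sigma$ and covariance $\mathbf U_\rho$. Its likelihood ratio against $\rho=0$ is therefore
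$$1+\rho\Big(\xi_1\xi_2+\frac{\xi_1\omega_2+\xi_2\omega_1}{2\sigma}\Big)+O(\rho^2).$$
The remainder is measured in $L^2$ of the null law. This is justified because the second derivative in $\rho$ is the likelihood ratio times a polynomial, and sub-Gaussianity bounds its $L^2$ norm for small $\rho$.

Regard the likelihood ratio as a symmetric kernel in $(\omega_1,\xi_1)$ and $(\omega_2,\xi_2)$. Split $L^2$ into the constants and their orthogonal complement. The diagonal blocks of the kernel are $1$ and $O(\rho)$. The off-diagonal blocks are $O(\rho^2)$, since the linear term has conditional mean zero. Thus the top eigenvalue lies in $[1,1+C\rho^4]$, and the squares of the others sum to $O(\rho^2)$.

Let $\mu_0,\mu_1,\dots$ be the eigenvalues of the $T$th tensor power, with $\mu_0$ the largest. Then
$$\mu_0^{2n}=O(1),\qquad \sum_l\mu_l^2=O(1),\qquad \sup_{l\ge1}\mu_l^2/\mu_0^2=O(\rho^2).$$
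As in the broken sample problem (Bai and Hsing, 2005), the likelihood ratio $L$ of the mixture has the null second moment
$$\mathbb E_0L^2=\frac1{n!}\sum_\pi\ \prod_{\text{cycles }\mathcal C\text{ of }\pi}\ \sum_l\mu_l^{2|\mathcal C|}.$$
This is the complete homogeneous symmetric function of degree $n$ in the $\mu_l^2$. It is therefore at most
$$\mu_0^{2n}\prod_{l\ge1}(1-\mu_l^2/\mu_0^2)^{-1}=O(1).$$
The average power of a test $\psi_N$ is at most $(\mathbb E_0L^2\cdot\mathbb E_0\psi_N)^{1/2}$, which tends to zero. $\square$

### S.1.4 Proof of Theorem 2.4

Let $\mathbf E=\mathbf G_1\mathbf G_2/\sqrt d$, where $\mathbf G_1$ and $\mathbf G_2$ are independent standard Gaussian matrices of sizes $N\times d$ and $d\times T$.

- Given $\mathbf G_2$, the matrix $\mathbf E$ has the null law with $\mathbf U=\mathbf I_N$ and $\mathbf\Sigma=\mathbf G_2'\mathbf G_2/d$.
- Given $\mathbf G_1$, it has the law with $\mathbf U=\mathbf G_1\mathbf G_1'/d$ and $\mathbf\Sigma=\mathbf I_T$.

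Take $d=KN$, with $K$ a large integer depending on $C_0$ and $\gamma$. By the standard bounds on Gaussian singular values, both spectra satisfy Assumption 2 with probability tending to one. The $\rho_{ij}^2$, $i<j$, are pairwise independent, with mean $1/d$ and variance at most $3/d^2$. Hence $rd/N^2\to1$ in probability. Computing $\mathbb E\psi_N$ under each conditioning proves the first claim with $c_0=1/(2K)$.

For the second claim, assume $s_N\ge1$ without loss of generality. Take $d=\lfloor N^2/(2s_N)\rfloor$ and rescale each row of $\mathbf G_1$ to length $\sqrt d$. Then $\mathbf U$ has unit diagonal. With probability tending to one, $r\ge s_N$ and both spectra satisfy Assumption 2.

Given $\mathbf G_2$, the rows of $\mathbf E$ are now iid copies of $\mathbf\Sigma^{1/2}x$, where $x$ has density $f\propto(1-\|x\|^2/d)_+^{(d-T-2)/2}$. The variable $\|x\|^2/d$ has the beta law with parameters $T/2$ and $(d-T)/2$, which gives
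$$\mathbb E\|\nabla\log f(x)+x\|^2=\frac{T(d-2)(d-T-2)}{d(d-T-4)}-T=\frac{2T(T+2)}{d(d-T-4)} .$$
By the logarithmic Sobolev inequality (Gross, 1975), the Kullback–Leibler divergence of $f$ from the standard normal law is at most half of this quantity. For $N$ rows the divergence is $O(NT^2/d^2)=O(s_N^2/N)\to0$. By Pinsker's inequality, the conditional law is within total variation distance $o(1)$ of a null law. The first argument now applies. $\square$

## S.2 Proofs of the lemmas

### S.2.1 Proof of Lemma S.2

Each $h_j$, and also $T\beta$, is the sum attached to a connected graph with even degrees. Lemma S.1 gives the order $O(T)$. For the original $\mathbf B$ we have $h_1=h_2$, $h_3=h_4$ and $\beta\ge\min_t|B_{tt}|^{k+1}\ge1/C$.

Pass from $\mathbf B$ to $\mathbf P\mathbf B$ one edge at a time. Each step produces at most $p$ sums in which one edge carries a matrix $xy'$ with $\|x\|,\|y\|\le C$. Delete this edge and attach two pendant edges carrying $x\mathbf 1'/\sqrt T$ and $y\mathbf 1'/\sqrt T$. This multiplies the sum by $T$ and leaves a connected graph with two odd vertices. By Lemma S.1, the original sum is $O(1)$. The final rescaling multiplies $h_1$ and $h_2$ by a common bounded factor, and likewise $h_3$ and $h_4$.

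Finally, since $k-1$ is even,
$$h_4=\sum_{s,t,t'}\Big(\sum_uB_{su}^{k-1}B_{tu}B_{t'u}\Big)^2\sum_uB_{su}^2B_{t'u}^{k-1}\ge\sum_s\Big(\sum_uB_{su}^{k+1}\Big)^3\ge T\beta^3.\qquad\square$$

### S.2.2 Proof of Lemma S.3

Write $\mathbf A=\mathbf D+\mathbf R$, where $\mathbf D$ is the diagonal part. The square root is Lipschitz in Frobenius norm on positive definite matrices with spectrum bounded below. Therefore
$$\|\mathbf R\|_{\mathrm F}\le C\|\mathbf U^{1/2}-\operatorname{diag}(\mathbf U)^{1/2}\|_{\mathrm F}\le C\sqrt r .$$
We also have $\|\mathbf A^{\circ b}\|\le\|\mathbf A\|^b$, $\|\mathbf R^{\circ b}\|_{\mathrm F}\le\delta^{b-1}\|\mathbf R\|_{\mathrm F}$, and
$$\mathbf A^{\circ b}(\mathbf A^{\circ b'})'=\mathbf D^{b+b'}+\mathbf D^b(\mathbf R^{\circ b'})'+\mathbf R^{\circ b}(\mathbf A^{\circ b'})'.\tag{S.3}$$
These facts give the first two bounds in (a), and also $\sum_{i\ne j}\tilde g_{ij}^2\le C\delta^2r$.

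For $b=b'=1$, the off-diagonal entries of (S.3) are the $\rho_{ij}$. For $b\ge2$, they are at most $|A_{ji}|+\delta\sum_{a\ne i}|A_{ia}A_{ja}|\le2\delta$ in modulus, and the case $b'\ge2$ is symmetric. The last bound in (a) follows by the Cauchy–Schwarz inequality.

The first case of (b) follows from (a). In the second case, $\sum_lX_{ijl}^2\le C\sum_aA_{ia}^2A_{ja}^2$. If $i\ne j$, then one of $i,j$ differs from $a$. The sum over $i\ne j$ is thus at most $C\|\mathbf R\|_{\mathrm F}^2$.

For (c), equation (S.3) with $b=b'=1$ gives $r\le C\|\mathbf R\|_{\mathrm F}^2$. With $(b,b')=(k,1)$, it shows that the off-diagonal part of $(\Gamma_{ij})$ differs from $\mathbf D^k\mathbf R'$ by at most $C\delta^2\|\mathbf R\|_{\mathrm F}$ in Frobenius norm. $\square$

### S.2.3 Proof of Lemma S.4

We use the formula of Leonov and Shiryaev (1959). It expresses a joint cumulant of products as a sum, over the partitions of the factors that connect all the products, of the product of the cumulants of the parts.

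By (S.1) and Lemma S.1, every cumulant of $\sum_t\epsilon_{it}^b\epsilon_{jt}^{b'}$ is $O(T)$ when $b+b'$ is even. Similarly, every cumulant of $\sum_i\epsilon_{it}^b$ is $O(N)$ when $b$ is even. Markov's inequality with high moments shows that the corresponding averages are uniformly within $O_{\mathbb P}(N^{-1/2+\varepsilon})$ of their means. This bounds $\max_i|\eta_i|$. The bound on $\max_{i,t}|\epsilon_{it}|$ holds because all moments of $\epsilon_{it}$ are bounded.

In $M_N$ and in (2.3) we may therefore replace $v$ by $\epsilon$, and these averages by their means, at a cost $o_{\mathbb P}(N^{-1/4})$. The expression in (2.3) becomes zero for $j<k$. For $j=k$ it becomes $|\kappa_{k+1}|\beta N^{-1}\sum_{i,a}A_{ia}^{k+1}\ge1/C$. Hence $\mathbb P(\hat k=k)\to1$.

The means that occur in $M_N$ are $\rho_{ij}$ and
$$(k-2)!!\,\{1+(k-1)\rho_{ij}^2\}\,\frac1T\sum_t\sigma_{tt}^{(k+1)/2}+\kappa_{k+1}\beta\sum_aA_{ia}^{k-1}A_{ja}^2 .$$
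Under $H_0$, the first is zero and the second does not depend on the pair. This proves the null claim.

If $\liminf\delta>0$, pass to a subsequence on which $\max_{i\ne j}|\rho_{ij}|$ converges. If the limit is positive, the first term of $M_N$ stays away from zero. Otherwise some off-diagonal $|A_{ji}|$ is bounded below, and so is $\sum_aA_{ia}^{k-1}A_{ja}^2\ge A_{ii}^{k-1}A_{ji}^2$. The average of these nonnegative sums over all pairs is $O(1/N)$. So the range of the $W_{ij}$ stays away from zero. $\square$

### S.2.4 Proof of Lemma S.5

**Step 1: two reductions.** Let $\varphi$ be the Taylor polynomial of degree seven of $(1+\eta)^{-1/2}$ at zero. Each $S_j$ is a finite combination of averages of sums of at most $T^3$ monomials. By Lemma S.4, replacing $v_{it}$ by $\epsilon_{it}\varphi(\eta_i)$ changes it by $o_{\mathbb P}(1)$. We make this replacement and keep the name $v_{it}$. The unnormalized case is $\varphi\equiv1$.

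Next, in each cumulant of order at least four, replace the monomials by their Wick products. These are the polynomials generated by $\exp(\xi'x-\xi'\mathbf\Sigma\xi/2)$. The replacement leaves $S_j$ unchanged, for the following reason. Under any finitely supported law, the cumulant expansion in Section 2.4 gives the derivatives at zero of $\log\mathbb E\cosh(\xi'x)$. Subtracting $\xi'\mathbf\Sigma\xi/2$ does not affect the derivatives of order at least four. Two symmetric statistics with the same expectation under iid sampling from every finitely supported law are identical (Halmos, 1946).

**Step 2: diagrams.** Each $S_j$ is a finite linear combination of terms of the following form. The entry $m_{\mu\tau}$ represents $m_{\mu\tau}$ *legs* in row $\mu$ and column $\tau$. The legs of each row are divided into *slots* of even size. Slots receive distinct unit labels, columns receive time labels, and a leg stands for the corresponding $v_{it}$. Every slot carries a Wick product, except the slot of a row with only two legs.

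Consider the joint cumulant of one or more such terms, which we call *copies*. It is a sum over *diagrams*, that is, partitions of all the legs into *blocks* of even size that connect the copies. A block contributes the joint cumulant of its legs, except that $\sigma_{st}$ is subtracted for a pair inside a Wick slot.

A block is *mixed* if it meets several slots, and *pure* otherwise. A pure block is *weak* if it lies in one column or is a pair inside a Wick slot. The blocks join the columns into *time components* and the slots into *unit components*. Let

- $c$ be the number of time components;
- $\ell_0$ be the number of slots minus the number of unit components;
- $\ell$ be $\ell_0$ plus the number of weak blocks.

We claim that the contribution of a diagram is
$$O(N^{c-\ell}).\tag{S.4}$$

To prove this, expand $\varphi$. Each factor $\eta_i$ attached to a leg brings an *extra column*, with two factors $\epsilon_{it}$ and weight $1/T$. The cumulant of a block becomes a sum over partitions of its $\epsilon$-factors into even *cells* that connect its legs. Since $\eta_i$ is centred, no extra column is a cell by itself. Call a choice of extra columns and cells for all blocks a *refinement*. It is *plain* if it has no extra columns, in which case the cells are the blocks. By (S.1), each refinement contributes a constant times a unit factor times a time factor.

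The unit factor is an average attached to a graph on slots and cells, with even degrees. The restriction to $\mathcal I$ sets some rows of $\mathbf A$ to zero. Removing the distinctness constraints by inclusion–exclusion only merges vertices. Lemma S.1 thus bounds the unit factor by $CN^{-\ell_0}$.

The graph on all columns and cells also has even degrees. If it has $c'$ components and $e$ extra columns, the time factor is $O(T^{c'-e})$. Add an edge from each extra column to the column of its leg, one at a time. The resulting graph has $c$ components. Hence $c'-e=c-z$, where $z$ counts the new edges that close a cycle.

Suppose a block has extra columns, and the columns of its legs are already connected when its new edges are added. Then one of these edges closes a cycle. This is because each of its extra columns shares a cell with a leg or with another extra column of that block.

A weak block must have extra columns. Indeed, its plain contribution is either subtracted or is a multiple of some $\kappa_q=0$ with $4\le q\le k$. The columns of its legs are also connected from the start: for a pair in two columns, they are the only odd vertices in the graph of that block. So $z$ is at least the number of weak blocks, which proves (S.4).

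Adding the edges of one chosen block last gives a further conclusion.

> (R) If deleting any one block leaves the time components unchanged, then every refinement that is not plain has $z\ge1$.

**Step 3: three facts.** Attach a dummy slot to each weak block, and from now on count weak blocks as mixed. Then $\ell$ is the number of slots minus the number of unit components. A slot is *linked* if it meets a mixed block, so there are at most $2\ell$ linked slots. A row is *active* if it has a linked slot.

Each $\mathbf m_j$ has two *full* rows, meaning rows without a zero entry. Its third row, if there is one, has two nonzero entries. For $j=1,2,3,4$, choose as the *anchor* a full row equal to $(1,1)$, $(k,1)$, $(1,1,k-1)$ and $(k-1,1,1)$, respectively.

(F1) *A copy with $w\ge1$ active rows meets at most $w$ time components.* Every pure block meets at least two columns, and there are at most three columns. An inactive row therefore connects all the columns in which it has legs. The claim follows from the pattern of zero entries.

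(F2) *If a copy meets several time components, each contains a mixed block that meets the anchor.* The legs of the anchor in such a component lie in one column, or are odd in number, or are two legs of a row with Wick products. They cannot all lie in pure blocks.

(F3) *If the columns of a copy lie in distinct time components, every block meeting it is mixed.* A pure block would join two of its columns.

**Step 4: the mean.** Consider one copy. If no row is active, then $(c,\ell)=(1,0)$. Deleting a block leaves a full row intact, so by (R) the refinements that are not plain contribute $O(1)$.

In a nonzero plain refinement, a pure block in a Wick slot has at least $k+1$ legs. Rows have at most $2k$ legs, so each row is a single slot and a single block. This gives $h_j$ times the product of the $\theta_q$ over the row sums $q$, where $\theta_2=1$. The distinctness of the labels causes an error $O(1)$.

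If some row is active, (F1) gives $c\le\ell$ unless $(c,\ell)$ is $(2,1)$ or $(3,2)$. By (S.4), only these two cases can contribute more than $O(1)$.

*Case $(2,1)$.* There are exactly two linked slots, one in each full row. Let $i,j$ be their labels. If there are at least three mixed blocks, the contribution is at most $CT^2N^{-2}\sum_{i\ne j}g_{ij}^3\le C\delta r$ in modulus.

Otherwise, by (F2), each time component has exactly one mixed block. A component with two columns is then joined by two different blocks, one from the inactive row and one that meets the anchor. So (R) applies, and only the plain refinement can exceed $O(1)$.

For $\mathbf m_1$, each column is a single block with $k$ legs from $i$ and one from $j$. This contributes exactly $\Delta_{\mathcal I}$.

For the other matrices, consider the component formed by column 1 of $\mathbf m_2$, column 3 of $\mathbf m_3$, or columns 1 and 3 of $\mathbf m_4$. Each active row has between $2$ and $k$ legs there, too few for a pure block. The mixed block of this component thus has at least two legs from each linked slot. The contribution is at most $C\sum_{i\ne j}g_{ij}\tilde g_{ij}\le C\delta r$ in modulus.

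*Case $(3,2)$.* By (F3), all slots are linked. They form either one triple or two pairs. No dummy can occur: its partner would be a whole row, whose legs in a second column would link it to a further slot.

For a triple, each row is one slot. Two columns meet all three rows. Each of them contains a cell meeting all three slots, or two cells meeting different pairs of slots. The remaining column supplies a factor at most $2\delta$. Lemma S.3(b) and the Cauchy–Schwarz inequality bound the contribution by $CT^3N^{-3}\delta r$.

For two pairs, only one row is split, so some full row is a single slot. Its pair has at least three mixed blocks, and its absolute sum over labels is at most $C\delta r$. The absolute sum for the other pair is at most $CN$. Indeed, that pair either has at least two mixed cells, which give the bound $g_{ij}^2$, or has one mixed cell with even exponents, which gives $\sum_aA_{ia}^2A_{ja}^2$. The contribution is at most $CT^3N^{-4}\cdot\delta r\cdot N$.

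The means are therefore as stated, up to $O(1+\delta r)$.

**Step 5: the variance.** Consider two copies of a term, with $w_1,w_2\ge1$ active rows. Let $n_0\ge1$ time components meet both copies, and let $n_\nu$ lie inside copy $\nu$. Then $c=n_0+n_1+n_2$, and (F1) gives $n_0+n_\nu\le w_\nu\le3$.

Suppose that $n_0=1$. The blocks in the components inside copy $\nu$ reduce the number of unit components by at least $n_\nu$. For $n_\nu=1$ this follows from (F2). For $n_\nu=2$, one of these components is a column that meets all three rows, so by (F3) its blocks make at least three slots linked. A block joining the two copies gives one further reduction. Hence $\ell\ge n_1+n_2+1=c$.

Suppose that $n_0\ge2$. Then $n_1,n_2\le1$ and
$$2\ell\ge w_1+w_2\ge2n_0+n_1+n_2 .$$
Hence $\ell\ge c$, unless $n_0=2$, $n_1=n_2=1$ and $\ell=3$.

In that exceptional case, (F3) shows that the six rows are single slots forming three pairs. By (F2), each copy contains one of the pairs. Such a pair includes a full row, so it has at least three mixed blocks. Bounding the factors of the third pair by one, we obtain a contribution of modulus at most $CT^4(\delta r/N^2)^2$.

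Together with (S.4), this gives $\operatorname{var}(S_j)\le C(1+\delta^2r^2)$. $\square$

### S.2.5 Proof of Lemma S.6

Use the preceding diagrams with $q\ge3$ copies. Since $\varphi\equiv1$, a nonzero diagram has no weak blocks. Since $\mathbf A=\mathbf I_N$, a block vanishes unless its slots have the same label. Every mixed block therefore meets at least two copies. By (F2) and the connectedness of the diagram, so does every time component.

Let copy $\nu$ meet $c_\nu$ time components and have $w_\nu$ active rows. By (F1),
$$2c\le\sum_\nu c_\nu\le\sum_\nu w_\nu\le\#\{\text{linked slots}\}\le2\ell .$$
Suppose that $c=\ell$. Then each time component meets exactly two copies, each active row has one linked slot, and the linked slots form pairs.

A copy that meets one time component is then joined to only one other copy. If a copy meets several, (F2) shows that each of them meets the copy containing the partner of its linked anchor slot. So this copy too is joined to only one other copy. The copies fall into pairs, which contradicts connectedness because $q\ge3$.

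Hence $c\le\ell-1$, and (S.4) completes the proof. $\square$
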